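# Backhaul Profit Maximization in the Plane: An Approximation Scheme for Routes with Revisits and a Bounded Number of Loads Aboard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the backhaul profit maximization problem, a vehicle that must reach its depot by a deadline chooses which point-to-point requests to carry and in what order. We give a randomized polynomial-time approximation scheme for the problem in the Euclidean plane when locations may be revisited. Fix $\varepsilon>0$, an integer $q$, and a bound on the ratio of the vehicle's capacity to its empty weight. For arbitrary request weights and revenues, the algorithm returns a route that obeys the capacity and the deadline exactly. With probability at least $1/2$, its profit is at least $(1-\varepsilon)\cdot\text{revenue}-\text{cost}$ of every feasible route that carries at most $q$ loads at a time. Without travel costs, this is a $(1-\varepsilon)$-approximation for orienteering with paired pickups and deliveries, relative to such routes. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the bound $q$ cannot be dropped, revisits cannot be forbidden, and the error cannot be made a fraction of the profit. The main step shows that all traffic across the boundary of a region can be summarized accurately enough in $O(\log n)$ bits, where $n$ is the number of requests.

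## 1. Introduction

A truck that has finished its scheduled deliveries can earn money on the way home by carrying loads from a spot market. The carrier must choose the loads and sequence their endpoints, subject to a weight limit and a deadline. This is the *backhaul profit maximization problem* (BPMP). Dong, Bai, Olinick, and Yu (2020) proved it NP-hard and introduced the triples formulation, with which they solved instances with 50 locations. They also gave a heuristic without a worst-case guarantee, and they left larger instances to future work. We ask whether a nearly optimal backhaul can be found in polynomial time when distances are Euclidean.

Two lines of research bear on this question. The first concerns orienteering, in which rewards are collected at single points within a distance limit. Building on the traveling salesman schemes of Arora (1998) and Mitchell (1999), Chen and Har-Peled (2008) gave an approximation scheme for Euclidean orienteering. Gottlieb, Krauthgamer, and Rika (2022) made it faster, and Bock and Sanità (2015) added a knapsack constraint. In these problems a visit never obliges the vehicle to go somewhere else later.

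The second line concerns dial-a-ride problems, in which every request must be served. Guarantees for general metrics include $9/5$ for unit capacity (Frederickson, Hecht, and Kim 1978), and $\sqrt{k}$ times logarithmic factors for capacity $k$ (Charikar and Raghavachari 1998, Gupta et al. 2010). See Zhao and Xiao (2026) for recent work, and arXiv:2612.06677 for constant-factor guarantees for variants with revenues and a time budget.

We know of no previous approximation scheme for the BPMP, or for orienteering with paired pickups and deliveries, even with full truckloads. Theorem 1 gives one in the plane, relative to routes with a bounded number of loads aboard. It allows arbitrary weights and revenues and a load-dependent travel cost, given a bound on the ratio of capacity to vehicle weight. It relaxes neither the capacity nor the deadline.

Our model differs from that of Dong et al. in allowing the vehicle to stop at a location more than once. Theorem 2 shows that this change and the bound on the number of loads are both necessary. The polynomial running time has a very large degree, so the result concerns what is possible rather than what is practical.

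The obstacle to applying Arora's method is that a loaded vehicle cannot be rerouted freely. A good route may cross a small square many times, each time with cargo for a different destination. A triples variable forgets which requests make up a flow, and we similarly aggregate the crossings into a few classes. An entropy argument then shows that, at most scales, these classes share one fine distribution along the boundary. Only that common distribution has to be recorded accurately.

Several ingredients come from earlier work:

- Random dissection is due to Arora (1998), and Das and Mathieu (2015) aggregate tour pieces within it.
- The charging of short gaps in Lemma 5 follows Kisfaludi-Bak, Nederlof, and Węgrzycki (2021).
- The rounding of weights adapts Fernandez de la Vega and Lueker (1981) and Karmarkar and Karp (1982).
- The level sets in Section 3.3 are the index sets of Fenwick (1994).
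- Averaging entropy over scales is standard in fractal geometry (Hochman and Shmerkin 2012).
- Section 5 adapts the excess arguments of Blum et al. (2007), Chen and Har-Peled (2008), and Gottlieb et al. (2022).

Section 2 defines the problem, states the main theorem, and proves its limits. Section 3 develops the aggregated representation, and Section 4 turns it into an algorithm that may exceed the deadline slightly. Section 5 removes that excess, and Section 6 concludes. Appendix A lists the notation, and Appendix B contains the entropy argument.

## 2. The BPMP

### 2.1 Formal Problem Definition

An instance has points $s,t$ in the Euclidean plane, a distance limit $D\ge|s-t|$, a capacity $Q$, a vehicle weight $v$, a cost rate $c\ge0$, and $n$ requests. Request $r$ has origin $a_r$, destination $b_r$, length $d_r=|a_r-b_r|$, weight $w_r>0$, and revenue $\pi_r\ge0$. Dong et al. take $\pi_r=p\,d_rw_r$ for a price $p$. We allow any revenues.

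An *event* is a pickup or a delivery. A *route* is a sequence of events in which each accepted request is picked up once and later delivered once. The vehicle makes straight *moves* from $s$ through the event locations to $t$. The part of the route between the two events of $r$ is the *ride* of $r$.

A move of length $x$ with cargo weight $y$ costs $c(v+y)x$. We write $\operatorname{len}$, $\operatorname{rev}$, and $\operatorname{cost}$ for total length, revenue, and cost, and we put $\operatorname{profit}=\operatorname{rev}-\operatorname{cost}$.

A route is *feasible* if its cargo never weighs more than $Q$ and its length is at most $D$. It is a *$q$-route* if at most $q$ requests are aboard at any time. If every weight is at least $Q/q$, then every feasible route is a $q$-route.

We work in the real RAM model with square roots and uniform random numbers.

**Theorem 1.** *Fix $\varepsilon>0$, $q\ge1$, and $\nu>0$. There is a randomized polynomial-time algorithm that, given a planar instance with $Q\le\nu v$, returns a feasible route $P'$ such that, with probability at least $1/2$,*
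$$\operatorname{profit}(P')\ge(1-\varepsilon)\operatorname{rev}(P)-\operatorname{cost}(P)\quad\text{for every feasible }q\text{-route }P.$$

Repetition makes the failure probability exponentially small. When $c=0$, the weight $v$ is irrelevant and the guarantee is multiplicative. Planar orienteering is the special case $c=0$, $q=1$, $a_r=b_r$.

When $\pi_r=p\,d_rw_r$, revenue is at most $pQD$, so the loss is at most $\varepsilon pQD$. For the parameters in the experiments of Dong et al., this is $12\varepsilon$ times their upper bound $(pQ-cQ-cv)D$ on profit. Their rule that each location be visited at most once holds automatically if $s$, $t$, and all request endpoints are distinct.

### 2.2 Computational Complexity of the BPMP

**Theorem 2.** *The following hold even when $\pi_r=p\,d_rw_r$.*

*(a) It is NP-hard to decide whether a positive profit is possible, even for full truckloads on a line with $Q=v$.*

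*(b) For some $\varepsilon_0>0$, if the number of loads aboard is unrestricted, it is NP-hard to approximate the maximum revenue in the plane within a factor $1-\varepsilon_0$.*

*(c) The conclusion of (b) also holds for full truckloads on a line if the vehicle may stop at each location only once.*

*Proof.* (a) Take a subset sum instance with positive integers $x_i$ and target $T$. Put $Q=v=c=1$, $p=3$, $Z=2T-\frac12$, $s=0$, $t=-Z$, and $D=Z+2T$. For each $i$, create unit-weight requests $0\to x_i$ and $x_i\to0$.

Profit equals loaded distance minus empty distance. The empty distance is at least $Z$, so the loaded distance is an integer at most $2T$. A positive profit therefore requires loaded distance $2T$ and no empty travel except from $0$ to $t$. Such a route exists exactly when some subset sums to $T$.

(b) We use the PCP theorem (Arora et al. 1998) in its clause–variable form. A bipartite constraint system has $N$ variables on each side, each with at most seven labels. For some $\gamma>0$, it is NP-hard to distinguish satisfiable systems from those in which every labeling violates a $\gamma$ fraction of the constraints.

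Put $\zeta=1/(100N)$. Place label $l$ of left variable $u$ at $(u,l\zeta)$, and label $l$ of right variable $u$ at $(N^2+u,l\zeta)$. For each constraint, create a unit-weight request from left to right for each satisfying pair of labels. Let $Q$ be the number of constraints, and put
$$s=(0,0),\qquad t=(N^2+N+1,0),\qquad D=|s-t|+25(2N+1)\zeta^2.$$
Any labeling can be visited from left to right within distance $D$. Visiting two labels of one variable takes distance at least $|s-t|+\zeta>D$. All requests have length $(1+o(1))N^2$, so the gap carries over to revenue.

(c) Let $f$ be the largest number of edges in a union of vertex-disjoint paths of an $N$-vertex graph. For some $\gamma>0$, it is NP-hard to estimate $f$ within $\gamma N$. This follows from the inapproximability of the traveling salesman problem with distances one and two (Papadimitriou and Yannakakis 1993, Arora et al. 1998), whose optimum is within one of $2N-f$.

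For each vertex $u$, place a location $u^-$ very near $0$ and a location $u^+$ very near $1$. Create full-truckload requests $u^-\to u^+$ for each vertex, and $u^+\to z^-$ for both orientations of each edge $uz$. Make $D$ nonbinding. The sets of requests that can be served are exactly the unions of vertex-disjoint directed paths.

One such set has $N+f$ requests. In any such set, the requests of the second kind form paths and cycles in the graph, and each cycle forces a request of the first kind to be omitted. Thus $N+f\le2N$ is the maximum, and the gap carries over. ∎

### 2.3 Plans for Several Legs

A *leg* $k$ has a start $s_k$, an end $t_k$, and a background weight $B_k\in[0,Q]$ that is carried throughout. A *plan* gives each leg a route from $s_k$ to $t_k$. Each request is served at most once, and the capacity is respected. Background weight counts toward capacity and cost.

In a *$q$-plan*, every route is a $q$-route. The *excess* of a plan is
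$$\operatorname{exc}(P)=\operatorname{len}(P)-\sum_k|s_k-t_k|.$$
We say that $P'$ *approximates $P$ with slack $\sigma$* if
$$\operatorname{len}(P')\le\operatorname{len}(P)+\sigma,\qquad \operatorname{profit}(P')\ge\operatorname{profit}(P)-\varepsilon\operatorname{rev}(P)-c(v+Q)\sigma.$$

**Theorem 3.** *Fix $\varepsilon,q,M$. Given at most $M$ legs in the plane and a set of requests, a randomized polynomial-time algorithm produces a list of plans with the following property. For each $q$-plan $P$, with probability at least $1/2$, some listed plan approximates $P$ with slack $\varepsilon\operatorname{len}(P)$.*

**Theorem 4.** *Theorem 3 remains true with slack $\varepsilon\operatorname{exc}(P)$.*

Sections 3 and 4 prove Theorem 3. Section 5 deduces Theorem 4 and then Theorem 1.

## 3. Representing a Plan by Aggregated Flows

It suffices to prove Theorem 3 for small $\varepsilon$, with $O(\varepsilon)$ in place of $\varepsilon$. Constants in $O(\cdot)$ depend only on $q$ and $M$. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$.

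Let $h$ be the least power of two that is at least $\max\{h_0,2\log_2(n+2)\}$, where $h_0=h_0(q,M,\varepsilon)$ is sufficiently large. The notation $o(\cdot)$ refers to $h\to\infty$. Put
$$K=\lceil1/\varepsilon\rceil,\qquad g=1+\log_2h,\qquad R=g^2,\qquad\rho=\lceil h^{1/10}\rceil.$$
Let $\delta$ and $\eta$ be the largest powers of two not exceeding $h^{-2/3}$ and $\varepsilon/h$, respectively.

Fix a reference $q$-plan $P$. In Sections 3 and 4, a plan may follow any polygonal curve through its events, since straightening the curve increases neither length nor cost. When we remove a request from $P$, we keep the curve.

### 3.1 Cells and Homes

The list always includes a plan that serves, one at a time, each request for which some leg $k$ has $a_r=b_r=s_k$ and $w_r\le Q-B_k$. This handles the case $\operatorname{len}(P)=0$.

Otherwise we try polynomially many guesses for two numbers. The first is a number $\Lambda\in[\operatorname{len}(P),2\operatorname{len}(P)]$, which we may take to be the length of the longest move times a power of two. Guesses smaller than some $|s_k-t_k|$ are skipped. The second is the largest revenue $\pi^*$ of a request in $P$, or zero if there is none.

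Keep a request only if $w_r\le Q$, $\varepsilon\pi^*/n<\pi_r\le\pi^*$, and both of its endpoints are within $\Lambda$ of a common $s_k$. This costs $P$ at most $\varepsilon\operatorname{rev}(P)$.

Group the legs by linking starts at distance at most $10\Lambda$. Translate each group with its requests so that all starts lie in a square of side $O(\Lambda)$, while starts in different groups remain more than $10\Lambda$ apart. Plans of length at most $5\Lambda$ are unaffected. Finally, rescale so that a *root square* of side $2^h=\Theta(\Lambda)$ contains every point within $5\Lambda$ of a start. Then $n=o(\Lambda)$.

**Lemma 1.** *By adding $O(\varepsilon\Lambda)$ to its length and $O(\varepsilon c(v+Q)\Lambda)$ to its cost, we can make $P$ satisfy the following conditions while remaining a $q$-plan.*

*(a) The ride of each request $r$ has length at most $Kd_r$.*

*(b) If an event of $r'$ occurs during the ride of $r$, then $d_{r'}\le Kd_r$.*

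*Proof.* While some $r$ violates a condition, deliver it immediately after its pickup by a round trip of length $2d_r$, and delete its old delivery. Its ride then contains no event and never changes again. Loads elsewhere only decrease. Note that $\sum_r d_r\le q\Lambda$ over the served requests.

For a violation of (b), charge $d_r<d_{r'}/K$ to the offending event. Each event is charged at most $q$ times, and each request has at most three events during the process. These repairs therefore have $\sum d_r\le3q^2\Lambda/K$.

The sum of all ride lengths starts at most $q\Lambda$, and the round trips add at most $2q^2\Lambda$ to it. Repairing a violation of (a) shortens the ride of $r$ by at least $(K-1)d_r$. These repairs therefore have $\sum d_r\le3q^2\Lambda/(K-1)$. ∎

The curve of $P$ is now fixed. For each level $j=0,\dots,h-1$, let $\Gamma_j$ be a square grid of lines with spacing $2^j$ and a uniformly random shift. *The shifts of different levels are independent.* Almost surely, no two lines coincide, no line contains an input point or a vertex of the curve, and the curve avoids all intersections of lines.

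The lines of level at least $i$ cut the root square into the *cells of level $i$*. These are rectangles with sides at most $2^i$. The root has level $h$, each cell has at most nine children, and there are $2^{O(h)}$ cells. The *grid points* of a cell form an evenly spaced $(R+1)\times(R+1)$ array spanning it.

For an axis-parallel line $L$, let $Z_L$ be the multiset of crossings of $L$ by the curve. Write $\int dL$ for integration over all horizontal and vertical lines. If $F\ge0$ does not depend on the shift of $\Gamma_j$, then
$$\mathbb E\sum_{L\in\Gamma_j}F(L)=2^{-j}\,\mathbb E\int F(L)\,dL.\qquad\text{Also,}\quad\int|Z_L|\,dL=O(\Lambda).\tag{1}$$

Independently, choose $\theta$ uniformly from $\{0,\dots,K^2-1\}$. For a request $r$, take the least integer $i\ge0$ with $i\equiv\theta\pmod{K^2}$ and $2^i\ge K^2d_r$. Its *home level* is $\ell(r)=\min\{i,h\}$. Its *home* is the cell of that level containing $a_r$.

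Call $r$ *bad* if $\ell(r)<h$ and at least one of the following holds:

- $2^{\ell(r)}<K^3d_r$;
- the disc of radius $Kd_r$ about $a_r$ meets a line of level at least $\ell(r)$.

We discard all bad requests from the instance and from $P$.

**Lemma 2.** *Each request is bad with probability $O(\varepsilon)$, and $2^{\ell(r)}=O_\varepsilon(d_r+1)$. The ride of a remaining request $r$ stays in its home and contains no event of a request with a higher home level.*

*Proof.* The first condition for being bad puts $\ell(r)$ in a fixed set of at most $1+\log_2K\le K$ integers. It therefore has probability at most $1/K$. The second has probability at most $\sum_{j\ge\ell(r)}4Kd_r2^{-j}\le8/K$. Minimality of $i$ gives the bound on $2^{\ell(r)}$.

The last assertion is trivial if $\ell(r)=h$. Otherwise Lemma 1(a) keeps the ride in the disc. By Lemma 1(b), a request $r'$ with an event in the ride satisfies $K^2d_{r'}\le K^3d_r\le2^{\ell(r)}$. Hence $\ell(r')\le\ell(r)$. ∎

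### 3.2 Slots

Weights affect both cost and capacity, and we treat these two roles separately. For cost, put
$$\omega=\frac{\varepsilon Q}{q+1},\qquad\hat w_r=\lceil w_r/\omega\rceil,\qquad\bar W=\lfloor2Q/\omega\rfloor.$$
On leg $k$, the *rounded load* is $\lceil B_k/\omega\rceil$ plus the sum of $\hat w_r$ over the requests aboard. In $P$ it is at most $\bar W$, and $\omega$ times it exceeds the true load by at most $\varepsilon Q$.

For capacity, we will use the following shifting device twice.

**Observation 1.** *Let $x_1\ge\dots\ge x_m$, $\gamma=\lceil m/R\rceil$, and $\hat x_j=x_{1+\gamma\lfloor(j-1)/\gamma\rfloor}$. Then $\hat x_j\ge x_j$, and $\hat x_j$ depends only on the group number $\lceil j/\gamma\rceil\le R$. Place item $j$ in position $j'=\max\{1,j-\gamma+1\}$. Then $\hat x_j\le x_{j'}$. Position 1 receives $\gamma$ items, $\gamma-1<m/R$ positions are vacant, and every other position receives one item.*

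The *shape* of a request consists of its home, the grid points of that home nearest to $a_r$ and $b_r$, and $\hat w_r$. A *slot* has a shape and a real *size*, which together form its *type*. It can hold one request of that shape whose weight is at most the size.

Split the requests of each shape into $O_\varepsilon(h)$ classes whose revenues agree within a factor $1+\varepsilon$. Rank each class by increasing weight. The *candidate sizes* of a cell are zero and the weights at ranks $\lceil(1+\varepsilon)^j\rceil$, $j\ge0$, in the classes with that home. There are $h^{O_\varepsilon(1)}$ of them, and the algorithm can compute them.

**Lemma 3.** *Each request served by $P$ can be replaced by a slot of the same shape, with a candidate size at most its weight, so that the following hold.*

*(a) Each shape uses at most $R+1$ sizes.*

*(b) For each shape with $m$ slots, add $\lceil m/R\rceil-1$ copies of its largest slot. Then the slots can hold distinct requests with total revenue at least $(1-2\varepsilon)\operatorname{rev}(P)$.*

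*Proof.* Suppose $P$ serves $m'$ requests of a class. Give the $j$th lightest of them the size found at the largest candidate rank not exceeding $j$. This size is at most its weight. That rank is at least $j-\lfloor\varepsilon m'\rfloor$. The slots can therefore hold the $m'-\lfloor\varepsilon m'\rfloor$ lightest requests of the class. These carry at least a fraction $(1-\varepsilon)/(1+\varepsilon)$ of the original revenue.

Now apply Observation 1 to all sizes of one shape. Give each position the size $\hat x_j$ of an item placed there, or zero if it is vacant. No size increases. With the added copies, each former slot $j$ has its own replacement of size $\hat x_j\ge x_j$. ∎

Here and below, ties are broken by a fixed order of the requests or by order along $P$.

### 3.3 Passes and Colors

Cut each leg at its crossings with lines of level at least $i$, and at the events of requests with home level greater than $i$. The resulting pieces, which may have length zero, are the *passes of level $i$*. The events at which we cut belong to no piece.

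By Lemma 2, a level-$i$ pass lies in one level-$i$ cell and carries a fixed set of *outer* requests, meaning those of home level greater than $i$. Every other ride that it meets lies entirely within it. For $i\ge1$, the pass is a sequence of level-$(i-1)$ passes, called its *children*, and events of requests whose home is its cell. Let $W$ be the rounded load at the start of the pass.

For $1\le m\le h$, define
$$T_m=\{\,2^u\lfloor(m-1)/2^u\rfloor:u\ge0\,\}.$$
These are the at most $g$ numbers obtained by clearing low-order bits of $m-1$. A level-$i$ pass is *rigid* if $i\in\{0,h\}$, or if it carries an outer request $r$ with $i\in T_{\ell(r)}$. Otherwise it is *flexible*. Since $i\in T_{i+1}$, a flexible pass has the same outer requests as its parent.

We give each pass a *color* and an *allowance*, working down from the root. The allowance is the weight available for requests served within the pass. Let $a,b$ denote the array positions of the grid points of its cell nearest to its start and end.

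- Leg $k$, which is a pass of level $h$, has color $(h,a,b,W,k)$ and allowance $Q-B_k$.
- A flexible pass inherits its parent's color and allowance.
- For a rigid pass of level $i<h$, subtract from its parent's allowance the sizes of the slots of home level $i+1$ that it carries. Call the result its *raw allowance*. Apply Observation 1 to the raw allowances of the rigid passes in its cell that have the same $a,b,W$. Pass $j$ receives allowance $\hat x_j$ and color $(i,a,b,W,\lceil j/\gamma\rceil)$.

Rigid passes of one color in a cell are interchangeable once their ends are rounded. Lower levels therefore need not know the destinations of the outer requests. The sets $T_m$ ensure that this rounding happens rarely, and yet that few colors reach any one cell.

Call a color *admissible* at level $i$ if its first coordinate belongs to
$$J_i=\{\,2^u\lceil i/2^u\rceil:0\le u\le\log_2h\,\}.$$
The number of admissible colors is at most $C=gR(R+1)^4(\bar W+1)$. An admissible color is *rigid* if its first coordinate is $i$, and *flexible* otherwise. A flexible color at level $i-1$ is admissible at level $i$.

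For a point $z$ along the curve, let $T(z)$ be the union of $\{0,h\}$ and the sets $T_{\ell(r)}$ over the requests with $\ell(r)\ge1$ that were aboard at $z$ *before bad requests were discarded*. This set depends only on $\theta$ and has $O(g)$ elements. It contains every level at which the pass through $z$ is rigid.

**Lemma 4.**

*(a) The color of every pass is admissible.*

*(b) A pass on leg $k$ has allowance at least $Q-B_k$ minus the sizes of its outer slots. All allowances in a cell belong to a computable set of $h^{O_\varepsilon(1)}$ nonnegative numbers.*

*(c) The passes and colors at levels above $j$ depend only on $\theta$ and the grids above level $j$.*

*Proof.* (a) Suppose a flexible level-$i$ pass has a color with first coordinate $j>i$. If $j=h$, the claim holds because $i\ge1$. Otherwise $j\in T_{\ell(r)}$ for an outer request $r$ carried by the pass. Let $2^u$ be the largest power of two dividing $j$. Then $j-2^u\in T_{\ell(r)}$ too. Neither the pass nor any ancestor below level $j$ is rigid, so $j-2^u<i$. Hence $j=2^u\lceil i/2^u\rceil$.

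(b) Shifting only increases allowances, which gives the inequality. Each slot adds at least one to $W$, and shifting takes place among passes with equal $W$. By induction, each allowance is therefore some $Q-B_{k'}$ minus at most $W\le\bar W$ candidate sizes of ancestor cells.

(c) Whether a request is bad depends only on $\theta$ and the grids at or above its home level. The same holds for its shape and size. The claim follows from the top-down definition. ∎

### 3.4 Boundary Data

Let $X$ be a level-$i$ cell, and let $e_X=O(n+1)$ be the number of ends of its passes. Divide each side of $X$ into *pieces* by the dyadic intervals of length $\eta2^i$ on its line. The midpoints of the pieces are *boundary sites*. Together with the grid points, they form the $O(1/\eta)$ *sites* of $X$.

If an end of a flexible pass is a crossing, its site is the midpoint of the piece containing it, and its *tolerance* is $\eta2^i$. For every other pass end, and for every event with home $X$, the site is the nearest grid point and the tolerance is $2^i/R$. Each end or event lies within its tolerance of its site.

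On each side of $X$, join consecutive crossings by a segment, called a *seam*, if they are at most $2^i/\rho$ apart. The seams group the crossings of a side into at most $\rho$ *clusters*.

**Lemma 5.** *Summed over all cells, the tolerances and the numbers $\eta2^ie_X$ have expected total $O(\varepsilon\Lambda)$. The seams have expected total length $O(\Lambda/\rho)$.*

*Proof.* A crossing of $\Gamma_j$ gives two pass ends at each level $i\le j$. By (1), charging $\eta2^i$ to all these ends costs $O(\eta h\Lambda)=O(\varepsilon\Lambda)$ in expectation. An end at $z$ belongs to a rigid pass only if $i\in T(z)$. The tolerances of these rigid ends therefore have expected total $O(g\Lambda/R)=o(\Lambda)$.

It remains to count events, and pass ends at events or at ends of legs. Their values $2^i$ sum to
$$O\Big(2^h+\sum_{r\text{ served}}2^{\ell(r)}\Big)=O_\varepsilon(\Lambda)$$
by Lemma 2. Multiplying by $1/R$ or $\eta$ gives $o(\Lambda)$.

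A gap of length $x$ between consecutive crossings of a line can be a seam only at levels with $2^i\ge\rho x$. In the integral (1), it contributes at most
$$2x\sum_{i:\,2^i\ge\rho x}\ \sum_{j\ge i}2^{-j}=O(1/\rho).$$
The line $L$ has at most $|Z_L|$ gaps, which proves the last claim. ∎

A *tally* for $X$ assigns a count $N_\kappa\ge0$ to each rigid color $\kappa$. It assigns to each flexible color an integer vector $\beta_\kappa$ on the sites, with sum zero. For a rigid color with grid points $a,b$, we also write $\beta_\kappa=N_\kappa(\mathbf 1_a-\mathbf 1_b)$.

In the *true tally*, $N^*_\kappa$ counts the passes of color $\kappa$, and $\beta^*_\kappa$ counts starts minus ends at each site. The *error* of a tally is the sum, over colors, of the least total length of a multiset of moves between sites with net outflow $\beta_\kappa-\beta_\kappa^*$.

**Theorem 5.** *For each cell one can compute, without knowing $P$, a family of $2^{O(h/\varepsilon)}$ tallies. One tally can be chosen from each family so that the expected total error is $O(\varepsilon\Lambda)$. The chosen counts satisfy $N_\kappa\ge N^*_\kappa$, with equality when $N_\kappa^*=0$ and at the root.*

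The proof is in Appendix B. Since $h=O_\varepsilon(\log(n+2))$, these families have polynomial size.

## 4. Dynamic Programming Algorithm

### 4.1 States

A *state* of a cell $X$ consists of a tally from its family and the following data for each admissible color $\kappa$:

- an allowance $\alpha_\kappa$, which is zero or belongs to the set in Lemma 4(b);
- at most $5\rho$ sites, called *marks*, partitioned into *classes*.

For a rigid color, the marks are its two grid points, in one class, if $N_\kappa>0$. There are no marks if $N_\kappa=0$. Allowances and marks can be chosen in $h^{O_\varepsilon(C\rho)}=2^{o(h)}$ ways, so there are polynomially many states.

Let $W_\kappa$ be the rounded load recorded in $\kappa$. A *load* for $\kappa$ is a multiset $S$ of slot types, with homes equal to $X$ or to descendants of $X$, such that
$$W_\kappa+\hat w(S)\le\bar W,\qquad\operatorname{size}(S)\le\alpha_\kappa.$$
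The *load graph* of $\kappa$ has a vertex $(x,S)$ for each point $x$ and load $S$. We identify $x$ with $(x,\emptyset)$. There are three kinds of arcs:

- A move $(x,S)\to(y,S)$ has length $|x-y|$ and cost $c\,[v+\omega(W_\kappa+\hat w(S))]\,|x-y|$.
- A pickup adds a slot type to $S$ at the origin of its shape.
- A delivery removes a slot type from $S$ at the destination of its shape.

A *realization* of a state gives each color a finite multigraph $H_\kappa$ in its load graph with the following properties. Components are taken in the undirected sense.

**(R1)** The net outflow of $H_\kappa$ is $\beta_\kappa$ at the sites and zero at all other vertices.

**(R2)** Marks in one class lie in one component, and every pickup lies in a component containing a mark.

A realization also assigns distinct requests to some of its pickups, each request fitting its slot. Its *value* is the assigned revenue minus the cost of its moves.

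**Observation 2.** *For a rigid color with $N_\kappa>0$, the component containing $a$ and $b$ contains all pickups and splits into $N_\kappa$ trails from $a$ to $b$.*

Indeed, add $N_\kappa$ arcs from $b$ to $a$, take an Euler circuit, and delete the added arcs. When $a=b$, some trails may be empty.

### 4.2 The Gluing MIP

Fix states for $X$ and its children, such that each flexible color of a child has the same allowance as in $X$. Fix also a *menu* of at most $R+1$ candidate sizes for each shape with home $X$.

A *gluing* gives each color $\kappa$ of $X$ a multigraph $K_\kappa$ on vertices $(x,S)$. Here $x$ is a site of $X$ or of a child, and $S$ is a load made of menu types. Besides moves, pickups, and deliveries, it may use *rigid arcs*. A rigid color $\kappa'$ of a child, with grid points $a,b$, provides an arc $(a,S)\to(b,S)$ whenever
$$W_\kappa+\hat w(S)=W_{\kappa'},\qquad\alpha_\kappa-\operatorname{size}(S)\ge\alpha_{\kappa'}.\tag{2}$$
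Rigid arcs have no length or cost of their own. The gluing assigns distinct requests to some of its pickups, and its value is defined as for a realization. It must satisfy three conditions.

**(G1)** Each rigid color $\kappa'$ of each child is used by exactly $N_{\kappa'}$ rigid arcs in total.

**(G2)** The net outflow of $K_\kappa$, plus the vectors $\beta_\kappa$ of the children in which $\kappa$ is flexible, equals the vector $\beta_\kappa$ of $X$.

**(G3)** There is a set of arcs of $K_\kappa$, called its *frame*, that contains all its arcs other than moves. The frame uses only points that are grid points or $\kappa$-marks of $X$ or its children. After the marks in each class of each child are joined, the frame connects the marks in each class of $X$. It also connects every $\kappa$-mark of a child, and every arc other than a move, to a mark of $X$.

**Lemma 6.** *A gluing and realizations of the children's states yield a realization of the state of $X$. Its length is at most the sum of their lengths, and its value is at least the sum of their values.*

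*Proof.* Split each rigid color of each child into trails by Observation 2, and discard the other components. By (G1), the trails can be matched to the rigid arcs. Replace a rigid arc at load $S$ by its trail, adding $S$ to every load on the trail. By (2), the new loads are valid and the costs are unchanged. Now add the children's graphs for flexible colors.

Conditions (G2) and (G3) give (R1) and (R2). The assigned requests are distinct because each request has one home. ∎

We next show how to find a best gluing within a given length budget. There are $g^{O_\varepsilon(1)}$ pairs $(\kappa,S)$, and so $\rho^2g^{O_\varepsilon(1)}=o(h)$ possible frame arcs. We enumerate the $2^{o(h)}$ menus and frames and test (G3) directly.

What remains is a mixed integer program (MIP) in the arc multiplicities and the assignment of requests to types. Frame arcs have multiplicity at least one, and arcs outside the frame must be moves. We bound all multiplicities by $2^{O(h)}$, which suffices for the gluings constructed below.

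Only the $g^{O_\varepsilon(1)}$ arcs other than moves need integer variables. Once these are fixed, the moves for each pair $(\kappa,S)$ form a network flow problem with integer supplies and bounds, in which cost is proportional to length. They can therefore be made integral without increasing either quantity. The assignment is a transportation problem and can also be made integral.

A rational MIP with $d$ integer variables can be solved in time $2^{\operatorname{poly}(d)}$ times a polynomial in its encoding length (Lenstra 1983, Kannan 1987). Here the first factor is $2^{o(h)}$.

To obtain rational data, round distances and cost rates up, and revenues down, to $O(h)$ bits. Precision is measured relative to $\Lambda$ for lengths and to $\pi^*+c(v+Q)\Lambda$ for values. There are $2^{O(h)}$ arcs in all, so the total rounding effect can be made $o(1)$ times these scales.

### 4.3 Proof of Theorem 3

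Budgets are integer multiples of $\Lambda/(h\cdot\text{number of cells})$, with total at most $4\Lambda$.

> **Algorithm: Plans for $M$ Legs** (run for each guess of $\Lambda$ and $\pi^*$)
>
> 1. Preprocess the instance, draw the grids and $\theta$, and discard bad requests.
> 2. Process the cells from level 0 upward. For each state, choice of one stored entry per child, menu, frame, and budget, solve the gluing MIP and apply Lemma 6.
> 3. For each state and total budget, store the most valuable realization found.
> 4. At the root, take the entries in which the color of each leg $k$ has count one and allowance $Q-B_k$, and all other counts are zero. Convert each entry to a plan.

The running time is polynomial.

**Conversion to a plan.** Observation 2 gives one trail per leg. Match each pickup with a later delivery of the same type, and omit unassigned slots. Add round trips from the grid points to the true event locations, and connect the trail to $s_k$ and $t_k$. Capacity holds exactly, because weights are at most sizes. The rounded load never understates the cost rate.

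An assigned request $r$ adds length $O(2^{\ell(r)}/R)=O_\varepsilon((d_r+1)/R)$. Let $d'_r$ be the distance between its grid points. For large $h$ we have $d_r\le2d'_r+1$. At most $\bar W$ slots are aboard at once, so $\sum d'_r\le4\bar W\Lambda$. Conversion therefore adds $o(\Lambda)$ to the length and $o(c(v+Q)\Lambda)$ to the cost.

**Reference states.** We now construct states and gluings from $P$. Use the tallies of Theorem 5, the sizes of Lemma 3, and the allowances of Section 3.3. An unused rigid color gets allowance zero, and flexible colors inherit their allowances.

If a pass end has a boundary site, its *anchor* is the midpoint of the piece containing the first crossing in its cluster. Every other end or event is anchored at its own site. The marks of a color are the anchors of the ends of its passes. There are at most $4\rho+(R+1)^2\le5\rho$ of them. The classes are the components obtained by joining the two anchors of each pass.

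**Reference gluings above level 0.** Write each pass of a cell $X$ as its sequence of children and events. A *junction* is a place where consecutive members of the sequence meet, or where the first or last member meets an end of the pass. It has the color of the pass and a load $S$, consisting of the slots aboard whose home is $X$. These loads are valid by Lemma 4(b). We build the gluing in four steps.

1. At each junction, add a move between the two sites that meet there. For each event, add its pickup or delivery arc. For each slot copied in Lemma 3, repeat its pickup and delivery by a round trip just after its delivery. The load on that trip is no greater than the load just before the delivery.

2. The rigid passes of each child cell are the positions in Observation 1. At each position, add a rigid arc for each item placed there. Condition (2) holds because $\hat x_j\le x_{j'}$. Add $\gamma-1$ return moves at position 1, and a direct move at each vacant position. Flexible children have empty load and their parent's color. Thus (G1) and (G2) now hold for the true tallies.

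3. Add moves with net outflow $\beta_\kappa-\beta^*_\kappa$ for each color of $X$. Add the reverse correction for each flexible color of each child. For each rigid color of a child, add $N_\kappa-N^*_\kappa$ copies of an existing rigid arc, each with a return move. Now (G1) and (G2) hold for the chosen tallies.

4. Consider the subset of the plane formed by the seams of $X$ and its children and the locations of all junctions. For each component of this set and each pair $(\kappa,S)$, join the anchors at the corresponding junctions by a cycle of moves with load $S$. Cycles do not change net outflows.

The frame consists of these cycles, all arcs other than moves, and all moves between grid points. Step 4 connects the two anchors at every junction. The two anchors of a flexible child lie in one of its classes. Those of a rigid child or an event are joined by a frame arc. Everything along a pass of $X$, including the added copies, is therefore connected to both of its marks. This proves (G3).

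In Steps 1 and 2, a collection of $m$ slots or passes causes $O(m/R)$ additional moves, each of length $O(2^i)$, where $i$ is the level of $X$. The length of these steps is thus at most a constant times the tolerances in $X$ and its children. The length of Step 3 is at most their errors.

In Step 4, traverse the component twice and make a detour to each anchor. Each anchor is within its tolerance of the component. This step therefore has length at most a constant times the tolerances, plus $g^{O_\varepsilon(1)}$ times the seam length.

**Reference gluings at level 0.** Here all passes are rigid. For each pass, join the sites of its start, its events, and its end in order. Add the event arcs, the slot copies, and the correction of Step 3. Put all arcs between grid points in the frame. Up to a constant times the tolerances and errors, the moves have at most the length of the corresponding parts of $P$, and they carry the same rounded loads.

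**Total loss.** By Lemma 5 and Theorem 5, the gluings add expected length
$$O(\varepsilon\Lambda)+g^{O_\varepsilon(1)}\Lambda/\rho=O(\varepsilon\Lambda)$$
to that of $P$. Each added unit costs at most $c(v+2Q)$. Rounding the loads adds $O(\varepsilon cQ\Lambda)$ to the cost, and rounding the budgets adds at most $\Lambda/h$ to the length.

By Markov's inequality, with probability at least $1/2$, both the added length and the revenue of the bad requests of $P$ are at most four times their expected bounds. Lemma 6 and induction show that the table then holds a root entry at least as good as the reference gluings.

By Lemmas 1–3, the resulting plan loses an $O(\varepsilon)$ fraction of the original revenue and has slack $O(\varepsilon\Lambda)$. Since $\Lambda$ is at most twice the original length, rescaling $\varepsilon$ proves Theorem 3. ∎

## 5. Meeting the Deadline Exactly

We first show how to divide a route into legs that can be planned separately. A *path* is a consecutive part of a route. It may begin or end with requests aboard.

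**Lemma 7.** *Consider paths with at most $q$ requests aboard at any time, where each request belongs to one path. Let $\mathcal G_0$ be a set of requests containing all those aboard at an end of a path. We can delete requests outside $\mathcal G_0$, worth at most an $\varepsilon$ fraction of the revenue outside $\mathcal G_0$, and choose a set $\mathcal G\supseteq\mathcal G_0$ with the following properties:*

- *$|\mathcal G|\le|\mathcal G_0|(2q)^{\lceil1/\varepsilon\rceil}$;*
- *no remaining request outside $\mathcal G$ is aboard at an event of $\mathcal G$.*

*Proof.* Let $\mathcal G_{j+1}$ consist of the requests that are aboard at an event of $\mathcal G_j$ and belong to no earlier set. Then $|\mathcal G_{j+1}|\le2q|\mathcal G_j|$. Delete the set $\mathcal G_j$ of least revenue among $1\le j\le\lceil1/\varepsilon\rceil$, and let $\mathcal G$ be the union of the preceding sets. ∎

We call the ordered events of $\mathcal G$ on the paths a *skeleton*. It divides the paths into legs, with the requests of $\mathcal G$ added to the background weight. The other requests form a $q$-plan for these legs. If $|\mathcal G_0|$ and the number of paths are bounded, there are polynomially many possible skeletons, each with a bounded number of legs.

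### 5.1 Proof of Theorem 4

Let $P$ be a $q$-plan with straight moves and excess $E$. Let $u_k$ be the unit vector from $s_k$ to $t_k$, chosen arbitrarily if they coincide. A move from $x$ to $y$ on leg $k$ has *reduced length*
$$|y-x|-\langle y-x,u_k\rangle\ge0.$$
The reduced lengths of the moves of $P$ sum to $E$.

Choose a horizontal axis so that distinct input locations have distinct horizontal coordinates, and every $u_k$ has a horizontal component of magnitude at least $1/(2M)$. A random axis works with probability at least $1/2$, and repetition amplifies this probability. On leg $k$, *forward* means the horizontal direction of $u_k$.

Call a move *steep* if its unit direction $\mu$ has forward component less than $1/(4M)$. For such a move,
$$1-\langle\mu,u_k\rangle=\tfrac12|\mu-u_k|^2\ge\frac1{32M^2}.$$
The steep moves, which include all backward moves, therefore have total length at most $E'=32M^2E$.

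Fix one vertical *cut* between each two consecutive input locations, and one beyond each extreme. A cut is *clean* if no backward move of $P$ crosses it. A leg crosses a clean cut once if the cut separates its ends, and never otherwise. Consecutive clean cuts bound *strips*. The stops of a leg within one strip are consecutive, so they form a path.

Each gap between consecutive locations in a strip is crossed by a backward move. The horizontal spans of the sets of locations in the strips thus sum to at most $E'$. Within a strip, a leg's forward progress is at most that span plus its backward progress. Hence the moves with both ends in one strip have total length at most
$$E'+4M(M+1)E'\le288M^4E.\tag{3}$$

We now sweep from left to right. A *record* at a cut specifies, for each leg whose ends the cut separates, a forward move across the cut and at most $q$ requests aboard during that move. The requests must respect the capacity. There are polynomially many records.

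Records at two cuts are *consistent* if each listed move that crosses both cuts appears in both records with the same requests. Consistent records determine the first and last locations, and the initial and final requests aboard, of each path in the strip between them.

A *filling* is a collection of paths with these boundary data that respects the capacity. It uses only events located in the strip, each at most once. Any chain of records and fillings from the leftmost cut to the rightmost cut is a plan. No request is served twice, because only one strip contains its origin.

For each consistent pair, we generate fillings as follows. Let $\mathcal G_0$ consist of the initial and final requests of the paths. Enumerate all valid skeletons of the size given by Lemma 7 with accuracy $\varepsilon/2$. Apply Theorem 3 to the legs of each skeleton with accuracy $\varepsilon/(576M^4)$, offering the other requests that have both endpoints in the strip.

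Repeat each call $O(\log(n+M+1))$ times. With probability at least $3/4$, the calls corresponding to all strips of $P$ then succeed. By (3), the resulting fillings have total slack at most $\varepsilon E/2$. Their revenue terms, including the deletions of Lemma 7, total at most $\varepsilon\operatorname{rev}(P)$.

It remains to choose a chain. Guess $\hat E\in[E,2E]$, which is zero or the largest reduced length of a move times a power of two. Charge each crossing move to the strip containing its left end, and credit revenue at pickups. Round each strip's reduced length up to a multiple of
$$\frac{\varepsilon\hat E}{4\cdot\text{number of cuts}}.$$
If $\hat E=0$, allow only reduced length zero. For each record and each rounded total up to $3\hat E$, keep the most profitable chain. List the complete chains that remain.

For fixed boundary data, length and reduced length differ by a constant. Rounding therefore adds at most $\varepsilon E/2$ to the slack, and some listed plan approximates $P$ with slack $\varepsilon E$. ∎

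### 5.2 Proof of Theorem 1

Let $P$ be a feasible $q$-route maximizing $(1-\varepsilon)\operatorname{rev}-\operatorname{cost}$. Put $\Pi=\operatorname{rev}(P)$ and $\varepsilon_1=\varepsilon/3$.

Scan the events of $P$, adding up the revenues of their requests. Whenever the sum exceeds $\varepsilon_1\Pi$, put the current request in $\mathcal G_0$ and reset the sum. Then $|\mathcal G_0|\le2/\varepsilon_1$.

Apply Lemma 7 with accuracy $\varepsilon_1$. After losing revenue at most $\varepsilon_1\Pi$, we obtain a skeleton with at most $M=M(q,\varepsilon)$ legs. The requests served within any one leg have revenue at most $\varepsilon_1\Pi$.

Let $E$ be the excess of the resulting plan. Take a leg of largest excess, drop the requests served within it, and drive it straight. This loses revenue at most $\varepsilon_1\Pi$. It saves length at least $E/M$ and cost at least $cvE/M$.

The algorithm enumerates all valid skeletons of this size. For each, it offers the remaining requests to Theorem 4 with accuracy
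$$\varepsilon_2=\min\Big\{\varepsilon_1,\ \frac1{M(1+\nu)}\Big\}.$$
For the correct skeleton, with probability at least $1/2$, a listed plan approximates the shortened plan with slack $\sigma\le\varepsilon_2E$. Since $Q\le\nu v$,
$$\sigma\le E/M,\qquad c(v+Q)\sigma\le cvE/M.$$
The savings from the straightened leg cover both terms. The corresponding route is no longer than $P$ and has profit at least $\operatorname{profit}(P)-3\varepsilon_1\Pi$. The algorithm returns the most profitable feasible route among those found and the direct empty route. ∎

## 6. Conclusions and Directions for Future Work

In the plane, with revisits allowed and a bounded ratio of capacity to vehicle weight, a randomized polynomial-time algorithm matches the best backhaul with boundedly many loads aboard, up to an arbitrarily small fraction of its revenue. The capacity and the deadline are met exactly. Theorem 2 shows that the bound on loads, the freedom to revisit, and the use of revenue to measure the error are each needed.

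Our proof uses planarity to encode the common distribution of crossings as one monotone sequence. We do not know whether a polynomial-time scheme exists in higher dimensions. It is also open whether the algorithm can be derandomized, whether the degree of its running time can be made independent of $\varepsilon$, and whether it extends to several vehicles with individual deadlines.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $q$, $M$ | bounds on the loads aboard and on the number of legs |
| $\Lambda$ | guessed length of the reference plan |
| $h$, $g$ | root level, and $1+\log_2h$ |
| $R=g^2$ | resolution of grid points and of shifting |
| $\eta$, $\delta$ | relative lengths of fine and coarse boundary intervals |
| $\rho$ | bound on the number of clusters on a side |
| $\Gamma_j$, $Z_L$ | grid of level $j$, and crossings of line $L$ |
| $\ell(r)$ | home level of request $r$ |
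| $T(z)$ | levels at which the pass through $z$ can be rigid |
| $C$ | bound on the number of admissible colors |
| $W_\kappa$, $\alpha_\kappa$ | rounded load and allowance of color $\kappa$ |
| $N_\kappa$, $\beta_\kappa$ | count and net outflow of color $\kappa$ |

## Appendix B. Proof of Theorem 5

### B.1 Labels Are Well Mixed at Most Scales

Let $Z$ be a finite multiset on a line, with each element given one of $N$ labels. For an interval $J$, let $n(J)$ count its elements, and let $n(J,f)$ count those with label $f$. Define
$$\Delta_i=\sum_I\sum_{J\subseteq I}\sum_f\left|n(J,f)-n(J)\frac{n(I,f)}{n(I)}\right|.$$
Here $I$ ranges over the dyadic intervals of length $\delta2^i$ with $n(I)>0$, and $J$ ranges over the dyadic intervals of length $\eta2^i$. By the triangle inequality, merging labels cannot increase $\Delta_i$.

**Lemma 8.** $\displaystyle\sum_{i=0}^{h-1}\Delta_i\le|Z|\sqrt{2h\log_2(\delta/\eta)\ln N}.$

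*Proof.* Assume $Z$ is nonempty, and choose a uniformly random element. Let $H_a$ be the conditional entropy of its label, in nats, given its dyadic interval of length $2^a$. Then $H_a$ is nondecreasing in $a$ and lies in $[0,\ln N]$. Pinsker's inequality gives
$$(\Delta_i/|Z|)^2\le2\big(H_{i+\log_2\delta}-H_{i+\log_2\eta}\big).$$
Each increment $H_{a+1}-H_a$ occurs in at most $\log_2(\delta/\eta)$ of these differences. Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

### B.2 The Family of Tallies

Let $X$ have level $i$, and write $e=e_X$. We describe a short code for a tally. The family consists of the tallies decoded from all possible codes. The code first records $e$. If $e=0$, it represents the zero tally.

Round each rigid count up to a multiple of $\lceil\eta e/C\rceil$. There are $(C/\eta+2)^C=2^{o(h)}$ possibilities at most. Fewer than $\eta e$ passes are added, so the error is $O(\eta2^ie)$. Zero counts are unchanged. So are the counts at the root, where $e\le2M$.

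For the flexible colors, list the sites as $x_1,\dots,x_y$. The boundary sites come first, in order around $X$, followed by the grid points. Divide the list into *blocks* as follows:

- Each grid point is a block by itself, as are the first and last boundary sites of each side.
- The remaining sites of a side are grouped by dyadic intervals of length $\delta2^i$. We call these blocks *regular*.

There are $O(1/\delta+R^2)$ blocks. Each piece in a regular block is a full dyadic interval of length $\eta2^i$.

Regard $\beta^*(x_m)$ as a vector indexed by the flexible colors, and put
$$F(m)=\sum_{m'\le m}\beta^*(x_{m'}).$$
Then $F(0)=F(y)=0$. Let $n_m$ be the number of crossings in the piece of $x_m$, with $n_m=0$ at grid points. Put $G(m)=\sum_{m'\le m}n_{m'}\le e$.

In Section B.3 we choose a slope vector $\lambda$ with $\|\lambda\|_1\le1$ for each regular block. The other blocks have $\lambda=0$. For a block with first index $m_0$, put
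$$A=\big(F(m_0)-\lambda G(m_0)\big)/e.$$
The code records:

- the nondecreasing sequence $\hat G(m)=\lfloor G(m)/(\eta e)\rfloor$;
- for each block, the vectors $\hat A$ and $\hat\lambda$ obtained by rounding $A$ and $\lambda$ to the nearest multiples of $h^{-2}$.

The sequence has $O(1/\eta)$ terms with values in $\{0,\dots,1/\eta\}$, so it has $2^{O(1/\eta)}$ possibilities. The coordinates of $A$ and $\lambda$ lie in $[-2,2]$, so the vectors take $O(C(1/\delta+R^2)\log h)=o(h)$ bits. There are therefore $2^{O(h/\varepsilon)}$ codes.

To decode, let $\tilde F(m)$ be a nearest integer vector to $e(\hat A+\eta\hat G(m)\hat\lambda)$ for $0<m<y$. Put $\tilde F(0)=\tilde F(y)=0$ and $\beta(x_m)=\tilde F(m)-\tilde F(m-1)$. Using moves between consecutive sites, we see that the error of the flexible colors is at most
$$\sum_{m<y}|x_m-x_{m+1}|\,\|\tilde F(m)-F(m)\|_1.$$

For a site in a regular block, define
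$$\operatorname{dev}(m)=\|\beta^*(x_m)-n_m\lambda\|_1.$$
Before rounding to integers, the decoded vector differs from $F(m)$ in $\ell_1$ norm by at most $2Ce/h^2$ outside regular blocks. Within a regular block there are two further terms: $\eta e$, and the sum of $\operatorname{dev}$ over the block. Since $F(m)$ is integral, rounding at most doubles the difference.

The distances $|x_m-x_{m+1}|$ sum to at most $\delta2^i$ over one regular block. They sum to $O(2^i)$ over all regular blocks, and to $O(R^22^i)$ over the whole list. As $CR^2/h^2=o(\eta)$,
$$\operatorname{error}(X)=O(\eta2^ie_X)+O\Big(\delta2^i\sum_{m\text{ regular}}\operatorname{dev}(m)\Big).\tag{4}$$
Lemma 5 bounds the expected sum of the first terms by $O(\varepsilon\Lambda)$. It remains to choose the slopes and bound the second terms.

### B.3 Choosing the Slopes

Sides on the boundary of the root have no crossings, and we give their blocks slope zero. Every other regular block of $X$ lies on a line $L\in\Gamma_j$ with $j\ge i$, within a dyadic interval $I$ of length $\delta2^i$.

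Give each crossing $z\in Z_L$ a label $\varphi_j(z)$. It consists of the direction in which $L$ is crossed and the colors of the passes through $z$ at all levels above $j$.

Let $\xi(z)$ be the unit vector of the color at level $j+1$. Its sign is positive if the curve crosses toward the side of $L$ containing $X$, and negative otherwise. Put $\xi(z)=0$ if that color is not a flexible color of $X$. Thus $\xi(z)$ is a function of $\varphi_j(z)$. Choose $\lambda$ to be the average of $\xi$ over $Z_L\cap I$, or zero if this set is empty.

Suppose that $z$ lies on this side of $X$ and that $T(z)\cap[i,j]=\emptyset$. The passes ending or starting at $z$ at levels $i,\dots,j$ are then flexible. They all inherit the color from level $j+1$, so $z$ contributes exactly $\xi(z)$ to $\beta^*$. The contribution of any other crossing differs from $\xi(z)$ by at most two in $\ell_1$ norm. For the piece $J$ of a site $x_m$ in the block, this gives
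$$\operatorname{dev}(m)\le\sum_f\left|n(J,f)-n(J)\frac{n(I,f)}{n(I)}\right|+2\,\big|\{z\in Z_L\cap J:T(z)\cap[i,j]\ne\emptyset\}\big|.$$

Write $\Delta_i(L,\varphi_j)$ for $\Delta_i$ computed from $Z_L$ with these labels. Each piece borders two level-$i$ cells. The second terms of (4) therefore sum to at most a constant times
$$\delta\sum_{i\le j<h}2^i\sum_{L\in\Gamma_j}\Big(\Delta_i(L,\varphi_j)+\big|\{z\in Z_L:T(z)\cap[i,j]\ne\emptyset\}\big|\Big).\tag{5}$$

By Lemma 4(c), the expression in parentheses, as a function of $L$, does not depend on the shift of $\Gamma_j$. This is where the independence of the levels is needed. By (1), taking expectations replaces $\sum_{L\in\Gamma_j}$ with $2^{-j}\int dL$.

Now fix all random choices. For almost every line $L$, we can refine every $\varphi_j$ to a single labeling $\varphi$ that records the crossing direction and the colors at *all* levels. Then $\Delta_i(L,\varphi_j)\le\Delta_i(L,\varphi)$.

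The sequence of colors at $z$ contains at most $|T(z)|=O(g)$ distinct colors. It is determined by them, because each color records the level at which it was created. Hence $\varphi$ has $N$ possible values, where $\ln N=O_\varepsilon(g^2)$. Also $\log_2(\delta/\eta)=O_\varepsilon(g)$. Lemma 8 gives
$$\sum_{i\le j<h}2^{i-j}\Delta_i(L,\varphi)=O_\varepsilon\big(|Z_L|\,h^{1/2}g^{3/2}\big).$$
For each $u\in T(z)$ we have $\sum_{i\le u\le j}2^{i-j}\le4$. The other term in (5) therefore contributes $O(g|Z_L|)$.

Integrating over $L$, the expectation of (5) is
$$O_\varepsilon\big(\delta h^{1/2}g^{3/2}\Lambda\big)=O_\varepsilon\big(h^{-1/6}g^{3/2}\Lambda\big)=o(\Lambda).$$
Together with (4), this proves Theorem 5. ∎
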